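# Chain graphs with structural zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov distribution on a chain graph factorizes if it is strictly positive, or if the graph is equivalent to a Bayesian network. This paper settles the cases in between. An arbitrary set of arcs is declared hard, meaning that these arcs may carry deterministic relations and other structural zeros. We give a necessary and sufficient condition on the graph and its hard arcs for the global Markov property to imply factorization. The condition can be tested in polynomial time, and the result holds on arbitrary standard Borel state spaces, with or without a joint density. When the condition fails, there is a finite Markov distribution that is not even a limit of factorizing distributions. One special case determines exactly when deterministic nodes can be combined with positive undirected components, which corrects and extends a theorem of Buntine.

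## 1 Introduction

A probabilistic network can be read as a list of independence statements or as a product formula. The first reading is used to elicit a model and the second to fit it, so it is important to know when they agree. They always agree for directed networks (Lauritzen, Dawid, Larsen, & Leimer, 1990). For undirected networks they agree on strictly positive distributions, by the Hammersley–Clifford theorem, but not in general (Moussouris, 1974).

Chain graphs contain both kinds of network. Frydenberg (1990, Theorem 4.1) proved agreement for every chain graph when the distribution is positive. Studený (1998, Proposition 4.1) proved it for every finite discrete distribution when the chain graph is equivalent to a Bayesian network. Models used in learning often satisfy neither hypothesis. For this reason Buntine (1995, Theorem 2) required positivity only of the conditional distributions of the non-singleton chain components, so that the remaining nodes could be deterministic. That hypothesis allows no zeros inside an undirected component. A four-node example in Section 3 shows that it is also insufficient if the parents of such a component determine one another.

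Later work on zeros has mostly concerned undirected networks with finite state spaces. Geiger, Meek, and Sturmfels (2006) characterize the factorizing distributions by a condition on the support together with polynomial equations, which in general go beyond the independence statements. Other results restrict the shape of the support. Chandgotia (2017) extends the classical safe-symbol condition by folding, on bipartite graphs, and Kahle and Sullivant (2024) treat binary distributions supported on natural distributive lattices.

This paper restricts only the location of the zeros and leaves their shape arbitrary. The zeros must be those of a distribution that is Markov for a given subgraph $H$ of the chain graph $G$. The main result, Theorem 2, characterizes the pairs $(G,H)$ for which the two readings then agree. The theorems of Frydenberg and Studený come from the extreme cases, in which $H$ has no arcs or all arcs, and Buntine's hypothesis corresponds to one intermediate choice of $H$. For an undirected network the answer is short: any three sets that are connected in $H$ and pairwise touch in $G$ must be met by one clique of $G$.

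Section 2 reviews chain graphs. Section 3 introduces hard arcs, the graphical condition and a test for it. Section 4 treats a single chain component with its parents, and Section 5 proves the main theorem. Examples follow in Section 6.

## 2 Chain graphs

Let $V$ be a finite set of nodes. Each node $v$ carries a variable $x_v$ with values in a standard Borel space, and $x_D=(x_v)_{v\in D}$. A *chain graph* $G$ on $V$ has directed and undirected arcs, and no cycle that contains a directed arc and follows all its directed arcs forwards. Its *chain components* are the connected components of its undirected part. They can be listed so that directed arcs point from earlier to later components.

A set is *ancestral* if it contains all parents and undirected neighbors of its nodes. For $D\subseteq V$, the *moral graph* $M_G(D)$ is formed on the smallest ancestral set containing $D$, by joining any two parents of each chain component in that set and dropping directions. It grows with $D$.

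**Definition 1** *A* split *of an undirected graph is a pair $(L,R)$ of sets of its nodes such that every node and every edge lies inside $L$ or inside $R$. A distribution is* $G$-Markov *if $x_L\perp\!\!\!\perp x_R\mid x_{L\cap R}$ for every ancestral set $E$ and every split $(L,R)$ of $M_G(E)$.*

This is the usual global Markov property: $x_A\perp\!\!\!\perp x_B\mid x_C$ whenever $C$ separates $A$ from $B$ in $M_G(A\cup B\cup C)$. Note that every complete set lies inside one side of a split.

For a chain component $\tau$, let $K_\tau$ be its set of parents and let $W_\tau=\tau\cup K_\tau$. The *closure graph* $\Gamma_\tau$ is the subgraph induced on $W_\tau$, with directions dropped and $K_\tau$ made complete.

A distribution $P$ with continuous deterministic nodes need not have a density with respect to any product measure. We therefore allow two kinds of *reference measure* $\mu$ for $P$. The first is a product of $\sigma$-finite measures that dominates $P$. The second is a $G$-Markov distribution *equivalent* to $P$, that is, having the same null sets. In either case $p_D$ denotes the density of the marginal $P_D$ with respect to the corresponding product or marginal $\mu_D$. Equations between densities hold almost everywhere, with $0/0=0$.

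**Definition 2** *$P$* factorizes *with respect to $\mu$ if*

$$p_V=\prod_\tau \frac{p_{W_\tau}}{p_{K_\tau}} \tag{1}$$

*and, for every chain component $\tau$, there are measurable functions $f_C\ge0$ with*

$$\frac{p_{W_\tau}}{p_{K_\tau}}=\prod_{C\text{ complete in }\Gamma_\tau} f_C(x_C). \tag{2}$$

For a product measure the left side of (2) is $p(x_\tau\mid x_{K_\tau})$, so this is the ordinary factorization. The next lemma collects standard facts.

**Lemma 1** *If $P$ factorizes with respect to a reference measure, then $P$ is $G$-Markov. If $P$ is $G$-Markov, then (1) holds for every reference measure, and $x_L\perp\!\!\!\perp x_R\mid x_{L\cap R}$ for every split $(L,R)$ of a closure graph.*

**Proof** Suppose $P$ factorizes. List the components of an ancestral set $E$ first, and integrate out the others in reverse order. This leaves $p_E$ as a product over complete sets of $M_G(E)$, so $p_E=g(x_L)h(x_R)$ for each split. By Bayes' formula, a density of this form gives the required independence under either kind of reference measure.

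Now suppose $P$ is $G$-Markov. In $M_G(W_\tau)$, a node of $\tau$ has the same neighbors as in $\Gamma_\tau$. A path between nodes of $W_\tau$ can thus be shortened to a path in $\Gamma_\tau$, by passing directly from its first to its last node in $K_\tau$. This proves the claim about splits.

Next, if $x_L\perp\!\!\!\perp x_R\mid x_S$ with $S=L\cap R$, then

$$p_{L\cup R}=p_Lp_R/p_S. \tag{3}$$

This is familiar for product measures. It also holds when $\mu$ is an equivalent distribution with the same independence, since for nonnegative $\phi(x_L)$ and $\psi(x_R)$,

$$E_\mu[\phi\psi\,p_Lp_R/p_S]=E_\mu\big[E_\mu(\phi p_L\mid x_S)\,E_\mu(\psi p_R\mid x_S)/p_S\big]=E_P\big[E_P(\phi\mid x_S)\,E_P(\psi\mid x_S)\big]=E_P[\phi\psi].$$

Each component is independent of the earlier ones given its parents, so repeated use of (3) gives (1). □

Separation can also be described by walks, in which nodes may repeat. A *section* of a walk is a maximal undirected stretch, possibly a single node. It is a *collider* if the walk has arcs pointing into it from both sides. A walk is *active given $C$* if every collider section meets $C$ and no other section does. The following result is due to Studený and Bouckaert (1998); this form of it is Lemma 5.1 of Studený (1998).

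**Lemma 2** *For disjoint sets $A,B,C$, the set $C$ separates $A$ from $B$ in $M_G(A\cup B\cup C)$ if and only if no walk in $G$ from $A$ to $B$ is active given $C$.*

## 3 Hard arcs

Consider the chain graph with arcs $a\to b$, $a\to c$, $b\to d$ and $c - d$, and with all variables in $\{-1,1\}$. Let $a$ be uniform, let $b=a$, and let

$$p(c,d\mid a,b)=\tfrac14\big(1+\tfrac12\,acd\big). \tag{4}$$

The Markov property asks only for $a\perp\!\!\!\perp d\mid b,c$ and $b\perp\!\!\!\perp c\mid a,d$. Both hold because $a=b$. The only non-singleton component has the strictly positive conditional distribution (4).

However, in a product $f_0(a,b)f_1(a,c)f_2(b,d)f_3(c,d)$ the odds ratio of $c$ and $d$ does not depend on the parents. In (4) it is $9$ when $a=b=1$ and $1/9$ when $a=b=-1$. So this distribution does not factorize, and Theorem 2 of Buntine (1995) needs a further hypothesis. Zeros in one part of a graph can prevent factorization in another, and we need a way to record where they lie.

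**Definition 3** *Let $H$ be a subgraph of $G$ on all of $V$. Its arcs are called* hard. *A distribution is* positive outside $H$ *if it is equivalent to some $H$-Markov distribution $Q$.*

If $H$ has no arcs, this is strict positivity with respect to a product measure. If $H=G$, it places no restriction on a $G$-Markov distribution. For a finite undirected network, it holds whenever the support is defined by constraints on complete sets of $H$.

From now on $M(D)$ means $M_H(D)$. This is a subgraph of $M_G(D)$, so every $H$-Markov distribution is $G$-Markov.

**Definition 4** *Write $D\perp_H D'$ if $D\cap D'$ separates $D\setminus D'$ from $D'\setminus D$ in $M(D\cup D')$.*

**Lemma 3** *$D\perp_H D'$ holds if and only if, on every path in $M(D\cup D')$ from $D$ to $D'$, the first node in $D'$ belongs to $D$. If $D_1\perp_H D'$ and $D_2\perp_H D'$, then $(D_1\cap D_2)\perp_H D'$.*

**Proof** A path from $D$ whose first node in $D'$ is outside $D$ begins with a path from $D\setminus D'$ to $D'\setminus D$ that avoids $D\cap D'$. Conversely, any path of the latter kind has its first node in $D'$ outside $D$. The second statement follows from the first, since $M((D_1\cap D_2)\cup D')$ is a subgraph of each $M(D_i\cup D')$. □

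When a chain component $\tau$ of $G$ is fixed, we write $K,W,\Gamma$ without subscripts. For $A\subseteq W$, let $N[A]$ consist of $A$ and its neighbors in $\Gamma$. Two sets *touch* if one meets the neighborhood $N[\cdot]$ of the other, a term borrowed from Seymour and Thomas (1993).

**Definition 5** *A* hard set *of $\tau$ is a nonempty subset of $W$ that has at most one node in $K$ and induces a connected subgraph of $H$, ignoring directions. The pair $(G,H)$ is* admissible *if, for every chain component,*

$$N[A]\perp_H N[B]\qquad\text{for all touching hard sets }A,B. \tag{5}$$

Every single node of $W$ is a hard set. In the example, take $a\to b$ as the only hard arc. Then $N[c]=\{a,c,d\}$ and $N[d]=\{b,c,d\}$, and (5) fails because of that arc.

For $B\subseteq\tau$, let $\operatorname{bd}(B)$ be the set of nodes of $W\setminus B$ joined to $B$ by a hard arc.

**Lemma 4** *Fix a chain component and let $D\subseteq W$.*

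*(a) Every edge of $M(D)$ at a node of $\tau$ is a hard arc inside $W$. So a path in $M(D)$ can leave a set $B\subseteq\tau$ only through $\operatorname{bd}(B)$.*

*(b) A path of hard arcs in $W$ whose nodes lie in $\tau$, except possibly the last, is a path of $M(D)$ whenever its first node is in $D$.*

*(c) If $(G,H)$ is admissible and the hard sets $A,B,Y$ touch pairwise, then $Y$ meets $N[A]\cap N[B]$.*

**Proof** The smallest $G$-ancestral set containing $W$ has no child of a node of $\tau$. So moralization adds no edge at such a node, which gives (a). In (b), every $H$-ancestral set containing the first node contains the whole path. For (c), take a hard path in $Y$ from $N[A]$ to $N[B]$. It has at most one node in $K$, so (b), applied from each end, places it in $M(N[A]\cup N[B])$. Now use Lemma 3. □

Definition 5 involves exponentially many sets, but one check for each edge is enough. For an edge $\alpha\beta$ of $\Gamma$, let $A_{\alpha\beta}$ be the union of all hard sets $A$ with $A\cap N[\beta]=\{\alpha\}$.

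**Lemma 5** *$(G,H)$ is admissible if and only if, for every edge $\alpha\beta$ of every closure graph,*

$$N[A_{\alpha\beta}]\cap N[A_{\beta\alpha}]=N[\alpha]\cap N[\beta]\qquad\text{and}\qquad N[A_{\alpha\beta}]\perp_H N[A_{\beta\alpha}]. \tag{6}$$

*This can be tested in time polynomial in $|V|$.*

**Proof** Suppose the pair is admissible. Let $A,B$ be hard sets with $A\cap N[\beta]=\{\alpha\}$ and $B\cap N[\alpha]=\{\beta\}$.

We first show $A\cap N[B]=\{\alpha\}$. Otherwise $A$ touches a connected component $B'$ of $H[B\setminus\{\beta\}]$. By Lemma 4(c), $A$ meets $N[\beta]\cap N[B']$. Then $\alpha\in N[B']$, contrary to the choice of $B$.

Now let $w\in N[A]\cap N[B]$. By Lemma 4(c), $A$ meets $N[w]\cap N[B]$, so $w\in N[\alpha]$. By symmetry $w\in N[\beta]$. Hence $N[A]\cap N[B]$ equals $C=N[\alpha]\cap N[\beta]$ for all such $A,B$, which is the first part of (6). By (5) and Lemma 2, no walk in $H$ from $N[A]\setminus C$ to $N[B]\setminus C$ is active given $C$. Taking unions over $A$ and $B$ gives the second part.

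Conversely, suppose (5) fails, and choose a failing pair with $|A|+|B|$ least. Put $C=N[A]\cap N[B]$. Some walk in $H$ from a node $a\in N[A]\setminus C$ to a node $b\in N[B]\setminus C$ is active given $C$. By Lemma 2, there is a path from $a$ to $b$ in $M(C\cup\{a,b\})$ that avoids $C$.

Let $A'$ be a shortest hard path in $A$ from $N[B]$ to $N[a]$. The same path from $a$ to $b$ shows that (5) fails for $A',B$. So $A=A'$, and $A$ has exactly one node $\alpha$ in $N[B]$. Likewise $B$ has exactly one node $\beta$ in $N[A]$, and $\alpha,\beta$ are equal or adjacent. If they were equal, connectedness would give $A=B=\{\alpha\}$, which is not a failing pair. So $\alpha\beta$ is an edge, $A\subseteq A_{\alpha\beta}$ and $B\subseteq A_{\beta\alpha}$. If the first part of (6) holds, then $C=N[\alpha]\cap N[\beta]$, and the active walk contradicts the second part.

Finally, $A_{\alpha\beta}$ is found by one connected-component search for each choice of at most one node of $K$. Each separation is checked by a search in a moral graph. □

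## 4 Conditional networks

Throughout this section $(G,H)$ is admissible, $Q$ is $H$-Markov, and a chain component $\tau$ is fixed.

Let $F_D$ be the vector space of real measurable functions of $x_D$, with functions identified when they agree $Q$-almost everywhere. For $U\subseteq W$, put

$$\mathcal M(U)=\bigcap_{(L,R)\text{ a split of }\Gamma[U]}(F_L+F_R).$$

Splits restrict to subsets, so $\mathcal M(U')\subseteq\mathcal M(U)$ when $U'\subseteq U$. The aim is to write every member of $\mathcal M(W)$ as a sum of functions on complete sets.

The classical proof of the Hammersley–Clifford theorem replaces variables by fixed values, which here could lead outside the support. We instead replace discarded variables by functions of the remaining ones. This is in the spirit of folding (Brightwell & Winkler, 2000; Chandgotia, 2017), applied to the nodes of the network rather than to their values. The next definition describes the sets onto which we can fold.

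**Definition 6** *A set $U\subseteq W$ is* regular *if $U\perp_H N[A]$ for every hard set $A$ that meets $U$. For $v\in V$, let $\partial_U(v)$ be the set of $u\in U$ joined to $v$ by a path in $M(U\cup\{v\})$ whose only node in $U$ is $u$. Put $\partial_U(D)=\bigcup_{v\in D}\partial_U(v)$.*

In particular $\partial_U(u)=\{u\}$ for $u\in U$.

Call a path of hard arcs in $W$ a *lead from $u$* if it starts at $u\in U$, has no other node in $U$, and has all its nodes in $\tau$ except possibly the last. A lead is a hard set. By Lemma 4(b), $u\in\partial_U(y)$ for every node $y$ on it.

**Lemma 6** *The set $W$ is regular. If $U$ is regular, then:*

*(a) $U\cap N[A]$ is regular for every hard set $A$;*

*(b) $\partial_U(N[A])\subseteq N[A]$ for every hard set $A$ that meets $U$;*

*(c) $\partial_U(C)$ is complete in $\Gamma$ whenever $C$ is.*

**Proof** $W$ is regular because it contains every $N[A]$. For (a), let the hard set $B$ meet $U\cap N[A]$. Then $U\perp_H N[B]$ and $N[A]\perp_H N[B]$, so Lemma 3 applies.

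For (b), let $v\in N[A]$ and $u\in\partial_U(v)$. There is a path in $M(U\cup N[A])$ that starts at $v$ and first meets $U$ at $u$. Lemma 3 gives $u\in N[A]$.

For (c), we first make an observation: if $u\in\partial_U(w)$, and $w\in N[A]$ for a lead $A$ from $u'$, then $u'\in N[u]$. Indeed, (b) gives $u\in N[A]$, so some $y\in A$ lies in $N[u]$. Applying (b) to $\{u\}$ gives $u'\in\partial_U(y)\subseteq N[u]$.

Now let $v,v'\in C$, $u\in\partial_U(v)$ and $u'\in\partial_U(v')$. Take the paths from $u$ to $v$ and from $u'$ to $v'$ given by Definition 6. By Lemma 4(a), each is a lead up to and including its first node in $K$. If one of them avoids $K$, it is a lead that touches the end of the other, and the observation applies. Otherwise let $k$ and $k'$ be their first nodes in $K$. Then $u\in\partial_U(k)$, and the lead from $u'$ to $k'$ touches $k$ because $K$ is complete. The observation applies again. □

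**Lemma 7** *Let $U'\subseteq U\subseteq W$ with $U'$ regular, and let $f\in\mathcal M(U)$. There is $f'\in\mathcal M(U')$ such that, for every $D\subseteq U$ with $\partial_{U'}(D)\subseteq D$,*

$$f\in F_{U'}+F_D\quad\Longrightarrow\quad f-f'\in F_D. \tag{7}$$

**Proof** Write $\partial=\partial_{U'}$. We begin by sampling the variables outside $U'$ from their conditional distribution under $Q$, in two stages.

First take the connected components of $M(U')-U'$. Each is independent of the rest of $M(U')$ given its neighbors in $U'$, and for each of its nodes $v$ these neighbors form the set $\partial(v)$. Then take the chain components of $H$ outside $M(U')$, in order. Each is independent of everything before it given its $H$-parents, and $\partial(w)\subseteq\partial(v)$ whenever $w$ is such a parent and $v$ is in the component.

A probability kernel between standard Borel spaces can be realized as a measurable function of its argument and an independent uniform variable (Kallenberg, 2002, Lemma 3.22). Doing this for each piece gives a noise variable $\omega$, with law $\nu$, and a measurable map $\rho(x_{U'},\omega)$ with three properties:

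- $\rho$ leaves the coordinates in $U'$ unchanged;
- its coordinate $v$ depends only on $x_{\partial(v)}$ and $\omega$;
- it carries $Q_{U'}\otimes\nu$ to $Q$.

For every pair $D,D'\subseteq U$ with $f\in F_D+F_{D'}$, fix one such decomposition. Let $\mathcal E$ be the finite-dimensional space spanned by $f$ and all these summands. Choose measurable representatives $e_i$ of a basis of $\mathcal E$, and define a linear map $T_\omega:\mathcal E\to F_{U'}$ by $T_\omega e_i=e_i(\rho(\cdot,\omega))$.

For each $D\subseteq U$, choose a basis of $\mathcal E\cap F_D$, with representatives $g$ that depend only on $x_D$. Each such $g$ equals a linear combination of the $e_i$ almost everywhere. By the third property and Fubini's theorem, $T_\omega g=g(\rho(\cdot,\omega))$ in $F_{U'}$ for almost every $\omega$. Fix an $\omega$ for which these finitely many identities all hold, and put $T=T_\omega$. By the first two properties,

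$$Tg=g\ \text{ for } g\in\mathcal E\cap F_{U'},\qquad T(\mathcal E\cap F_D)\subseteq F_{\partial(D)}. \tag{8}$$

Set $f'=Tf$. Given a split $(L,R)$ of $\Gamma[U']$, let $L^+=\{v\in U:\partial(v)\subseteq L\}$, and define $R^+$ likewise. By Lemma 6(c), $(L^+,R^+)$ is a split of $\Gamma[U]$. So $f\in F_{L^+}+F_{R^+}$, and (8) gives $f'\in F_L+F_R$. Thus $f'\in\mathcal M(U')$.

Finally, suppose $f=g+h$ is the chosen decomposition in $F_{U'}+F_D$. Then $f-f'=h-Th$, which lies in $F_D$ when $\partial(D)\subseteq D$. □

**Theorem 1** *For every regular set $U$, and in particular for $U=W$,*

$$\mathcal M(U)=\sum_{C\text{ complete in }\Gamma[U]}F_C.$$

**Proof** The right side is contained in the left. For the reverse inclusion we use induction on $|U|$. It is enough to write each $f\in\mathcal M(U)$ as a function on a complete set plus members of spaces $\mathcal M(U')$ with $U'\subsetneq U$ regular.

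Let $Z$ consist of $\partial_U(K)$ together with all nodes $u\in U$ for which $U\subseteq N[u]$. It contains $K\cap U$, and it is complete by Lemma 6(c). Call a connected component of $H[\tau\setminus Z]$ a *block* if it meets $U$. The blocks are disjoint hard sets that cover $U\setminus Z$. Every block $B$ satisfies

$$\operatorname{bd}(B)\subseteq Z. \tag{9}$$

This is clear for boundary nodes in $\tau$ or in $K\cap U$. Suppose $k\in K\setminus U$ were a boundary node. A shortest hard path in $B\cup\{k\}$ from $B\cap U$ to $k$ would be a lead. Its first node would then lie in $\partial_U(K)\subseteq Z$, which is impossible.

*Case 1: some block $B$ has $U\subseteq N[B]$.* Start from one node of $B\cap U$. Its neighborhood does not contain $U$, since the node is outside $Z$. Add nodes of $B$ one at a time, keeping the set connected in $H$. At some step we obtain a hard set $A\subseteq B$ that meets $U$, and a node $t\in B\cap\operatorname{bd}(A)$, with

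$$U\not\subseteq N[A],\qquad U\subseteq N[A]\cup N[t].$$

We claim $t\in U$. Take $r\in U\setminus N[A]$, so that $r\in N[t]$. If $t\notin U$, there is a lead from some $u\in A\cap U$ to $t$. Lemma 6(c), applied to $\{r,t\}$, then gives $r\in N[u]$, a contradiction.

Put $U_1=U\cap N[A]$ and $U_2=U\cap N[t]$. Both are regular, and both are proper subsets of $U$, the second because $t\in U\setminus Z$. They form a split of $\Gamma[U]$. Indeed, suppose $r\in U_2\setminus U_1$ were adjacent to $w\in U_1\setminus U_2$. By Lemma 4(c), some node of $A\cup\{t\}$ would lie in $N[r]\cap N[w]$. But $A$ misses $N[r]$, and $t\notin N[w]$.

Hence $f\in F_{U_1}+F_{U_2}$. Since $t\in U_1$, Lemma 6(b) gives $\partial_{U_1}(U_2)\subseteq U_2$. By Lemma 7 there is $f'\in\mathcal M(U_1)$ with $f-f'\in F_{U_2}$. Apply Lemma 7 to $f-f'\in\mathcal M(U)$, now with $U'=U_2$ and $D=\emptyset$. This gives $f''\in\mathcal M(U_2)$ such that $f-f'-f''$ is constant, as required.

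*Case 2: no block $B$ has $U\subseteq N[B]$.* List the blocks as $B_1,\dots,B_m$ in nondecreasing order of $|Z\cap N[B_j]|$, where possibly $m=0$. Each $U_j=U\cap N[B_j]$ is a regular proper subset of $U$. We claim that

$$i\le j\ \text{ and }\ B_i\text{ touches }B_j\quad\Longrightarrow\quad \operatorname{bd}(B_i)\subseteq U_j. \tag{10}$$

Otherwise, by (9), some $z\in\operatorname{bd}(B_i)$ lies in $Z\cap N[B_i]$ but not in $N[B_j]$. By the ordering, some $z'\in Z\cap N[B_j]$ then lies outside $N[B_i]$. The hard sets $\{z'\}$, $B_j$ and $B_i\cup\{z\}$ touch pairwise. The third has no node in $N[z']\cap N[B_j]$, which contradicts Lemma 4(c).

It follows that

$$\partial_{U_j}(U\setminus B_i)\subseteq U\setminus B_i\qquad\text{for } i\le j. \tag{11}$$

This is immediate if $B_i$ misses $U_j$. If $B_i$ meets $U_j$, then by (10) and Lemma 4(a), a path from $u\in B_i\cap U_j$ to $v\in U\setminus B_i$ has a second node in $U_j$. So $u\notin\partial_{U_j}(v)$.

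Put $f_0=f$. For $j=1,\dots,m$, apply Lemma 7 to $f_{j-1}$ with $U'=U_j$, and subtract the resulting member of $\mathcal M(U_j)$ to obtain $f_j\in\mathcal M(U)$. We show by induction that $f_j\in F_{U\setminus B_i}$ for all $i\le j$. By (7) and (11), it is enough that $f_{j-1}\in F_{U_j}+F_{U\setminus B_i}$. For $i<j$ this follows from the previous step. For $i=j$ it holds because $(U_j,U\setminus B_j)$ is a split of $\Gamma[U]$.

Finally, let $D_j=U\setminus(B_1\cup\dots\cup B_j)$. By (9) and Lemma 4(a), $x_{D_{j-1}}$ and $x_{U\setminus B_j}$ are independent given $x_{D_j}$ under $Q$. A function in both $F_{D_{j-1}}$ and $F_{U\setminus B_j}$ is therefore conditionally independent of itself given $x_{D_j}$, and so lies in $F_{D_j}$. Applying this for $j=1,\dots,m$ gives $f_m\in F_{D_m}=F_Z$. Since $Z$ is complete, the proof is finished. □

Theorem 1 will factorize the density of $P$ with respect to $Q$. We also need to factorize $Q$ itself, which is only assumed to be Markov.

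**Lemma 8** *If $Q$ has a density $q$ with respect to a product measure, then $q_W/q_K$ is a product of functions on complete sets of $\Gamma$.*

**Proof** We first show that if $B\subseteq\tau$ is a hard set and $\operatorname{bd}(B)$ is complete, then some node of $B$ is adjacent to all of $\operatorname{bd}(B)$. Take a minimal hard set $Y\subseteq B$ with $\operatorname{bd}(B)\subseteq N[Y]$. If $|Y|\ge2$, a spanning tree of $H[Y]$ has distinct leaves $y,y'$. By minimality there are $z,z'\in\operatorname{bd}(B)$ whose only neighbors in $Y$ are $y$ and $y'$ respectively. This contradicts Lemma 4(c) for $\{z\},\{z'\},Y$.

Now remove the nodes of $\tau$ one at a time, keeping the boundary of every $H$-connected component of the remainder complete. This holds initially, since the boundaries lie in $K$. At each step choose such a component $B$, remove a node $v\in B$ adjacent to all of $\operatorname{bd}(B)$, and record $S_v=\operatorname{bd}(B)$. The new components have their boundaries in the complete set $S_v\cup\{v\}$.

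The set $S_v$ consists of nodes of $K$ and previously removed nodes. By Lemma 4(a), $x_v$ is independent of all these earlier variables given $x_{S_v}$. Hence $q_W=q_K\prod_{v\in\tau}q(x_v\mid x_{S_v})$. □

## 5 Chain graphs with hard arcs

The results for single components now combine to give the main theorem. Factorization always implies the Markov property, by Lemma 1, so only the converse is at issue.

**Theorem 2** *Let $G$ be a chain graph and let $H$ be a subgraph of $G$ on the same nodes. The following are equivalent.*

1. *$(G,H)$ is admissible.*
2. *The polynomial-time test (6) succeeds on every edge of every closure graph.*
3. *On all standard Borel state spaces, every $G$-Markov distribution $P$ that is equivalent to an $H$-Markov distribution $Q$ factorizes with respect to $Q$, and with respect to every product measure that dominates $P$.*
4. *On all finite state spaces, every $G$-Markov distribution that is positive outside $H$ is a limit of distributions that factorize with respect to counting measure.*

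**Proof** Statements 1 and 2 are equivalent by Lemma 5, and 3 clearly implies 4.

*Statement 1 implies 3.* Equation (1) holds by Lemma 1. Fix a chain component and write $r_D=dP_D/dQ_D$, which is almost surely positive and finite. Both $P$ and $Q$ are $G$-Markov, so Lemma 1 and (3) give $\log r_W\in\mathcal M(W)$. By Theorem 1, $r_W$ is a product of functions on complete sets of $\Gamma$. So is $r_W/r_K$, because $K$ is complete. This is (2) with respect to $Q$.

A product measure that dominates $P$ also dominates $Q$, and then $p_W/p_K=(r_W/r_K)(q_W/q_K)$. Lemma 8 gives (2) with respect to that measure.

*Statement 4 implies 1.* Suppose (5) fails for touching hard sets $A,B$ of a component $\tau$, and put $C=N[A]\cap N[B]$. By Lemma 2, some walk in $H$ from a node $a\in N[A]\setminus C$ to a node $b\in N[B]\setminus C$ is active given $C$. If both $A$ and $B$ meet $K$, then $K\subseteq C$. In that case a path witnessing the failure stays in $\tau$, by Lemma 4(a), and we take this undirected path as the walk.

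We construct $Q$ from independent uniform signs, in three independent layers. The third layer uses the parity device familiar from completeness proofs for separation criteria (Geiger, Verma, & Pearl, 1990; Studený & Bouckaert, 1998).

- Every node of $A$ carries a copy of one sign $\xi$.
- Every node of $B$ carries a copy of one sign $\eta$.
- Every section of the walk into which no arc of the walk points receives a new sign. Every other section receives the product of the signs of the one or two adjacent sections that point into it. Each position on the walk carries the sign of its section.

The variable $x_v$ is the tuple, possibly empty, of all signs carried by $v$ or by its positions on the walk.

Suppose the walk has $k$ collider sections. They divide the rest of it into $k+1$ stretches, which carry independent signs $s_0,\dots,s_k$. The colliders carry the products $s_{i-1}s_i$. Put $\chi=s_0$. Then $\chi$ is a function of $x_a$. It is also a function of $x_{C\cup\{b\}}$, since every collider meets $C$. It is independent of $(x_C,\xi,\eta)$, since no other section meets $C$.

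*The distribution $Q$ is $H$-Markov.* It is enough to check each layer. Let $E$ be $H$-ancestral and let $(L,R)$ be a split of $M(E)$.

The set $A$ has a root from which all its nodes are reached inside $A$ along undirected or forward hard arcs. The root is its node in $K$ if there is one, and any node otherwise. So $A\cap E$ is empty or connected in $H$. The first layer on $E$ is therefore uniform subject to equalities along edges of $M(E)$, and its mass function has the form $g(x_L)h(x_R)$. The same holds for the second layer.

In the third layer, the positions lying in $E$ form a union of sections. With each section, this union includes the sections that point into it. The signs at these positions are thus uniform subject to two kinds of equation. The first kind are equalities along edges of $M(E)$. The second kind is one equation $s(u)s(v)s(w)=1$ for each collider, where $u,w$ are the positions on either side of it and $v$ is any one position within it.

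The nodes at $u$ and $w$ are equal or adjacent in $M(E)$, so they lie on one side of the split, say $L$. If the collider meets $L$, choose $v$ there. Otherwise the collider lies in $R\setminus L$, and then $u$, $v$ and $w$ all lie in $R$. Every equation now involves only one side, so the mass function again has the form $g(x_L)h(x_R)$.

*The counterexample.* Put $\phi=\xi\eta\chi$ and define $P$ by

$$\frac{dP}{dQ}=1+\tfrac12\phi.$$

This distribution is positive outside $H$. To see that it is $G$-Markov, let $E$ be $G$-ancestral. At least one of the three layers lies entirely in $\tau$, by our choice of walk. If $E$ misses $\tau$, averaging over that layer gives $P_E=Q_E$, and the required independences hold.

Otherwise $W\subseteq E$, and $\Gamma$ is a subgraph of $M_G(E)$. Let $(L,R)$ be a split of $M_G(E)$. We show that $\phi$ is a function of $x_L$ or of $x_R$. Since $A$ and $B$ touch, $\phi$ is a function of $x_{N[A]}$ and also of $x_{N[B]}$. If $A$ or $B$ misses one side of the split, its whole neighborhood lies in the other side, and we are done. If both sets meet both sides, then the side containing $a$ determines $\phi$. Multiplying $Q_E$ by a function of one side preserves the independence across the split. Hence $P$ is $G$-Markov.

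It remains to show that $P$ is not a limit of factorizing distributions. Let $C'$ be complete in $\Gamma$. Either $C'$ misses $A$, or it misses $B$, or it meets both and so lies in $C$. Averaging over $\xi$, $\eta$ or $\chi$ respectively gives $E_Q(\phi\mid x_{C'})=0$.

The distribution $Q_W$ is uniform on its support, being the image of uniform signs under a group homomorphism. Let $S_+$ and $S_-$ be the parts of the support where $\phi=1$ and $\phi=-1$. By the last paragraph they have the same projection, counted with multiplicity, on every complete set of $\Gamma$. For any factorizing mass function $p$, the marginal $p_W$ is a product over these complete sets. Therefore

$$\prod_{x\in S_+}p_W(x)=\prod_{x\in S_-}p_W(x).$$

This equation passes to limits. For $P$, the left side is $3^{|S_+|}$ times the nonzero right side. So statement 4 fails. □

## 6 Examples of admissible graphs

This section works out the condition for several choices of hard arcs.

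### 6.1 Deterministic nodes

Call $P$ *conditionally positive* if, for each non-singleton chain component $\tau$, the conditional distribution of $x_\tau$ given $x_{K_\tau}$ is almost surely equivalent to a fixed product measure. Singleton components are unrestricted and may be deterministic. This is the setting of Buntine (1995, Theorem 2).

**Corollary 1** *Let $H$ be the directed graph formed by the arcs of $G$ that point into singleton chain components. All conditionally positive $G$-Markov distributions factorize if and only if*

$$\operatorname{pa}_G(v)\perp_H\operatorname{pa}_G(w)\qquad\text{for every undirected arc } v - w.$$

*That is, the common parents of $v$ and $w$ must d-separate, in $H$, the other parents of $v$ from the other parents of $w$.*

**Proof** Let $P$ be $G$-Markov and conditionally positive. Keep the conditional distributions of the singleton components, and replace the others by equivalent product probability measures. The result is a Bayesian network $Q$ on $H$ that is equivalent to $P$.

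Conversely, let $P$ be equivalent to an $H$-Markov $Q$. For a non-singleton $\tau$ we have $Q_W=Q_K\otimes\bigotimes_{v\in\tau}Q_v$, so $P$ is conditionally positive. Thus Theorem 2 applies, with factorization in the sense of its statement 3.

For a singleton component, $\Gamma$ is complete and (5) is trivial. For any other component the hard sets are single nodes, and the nodes of $\tau$ are isolated in $M(W)$. So (5) for $\{v\},\{w\}$ reduces to $(N[v]\cap K)\perp_H(N[w]\cap K)$. This is trivial if $v$ or $w$ lies in $K$, and otherwise it is the stated condition. □

If one also requires the joint distribution of the parents of each non-singleton component to be positive, then Buntine's conclusion holds on every graph, by the Hammersley–Clifford theorem on each closure graph. Corollary 1 says exactly when that requirement can be dropped.

### 6.2 No hard arcs, or all arcs hard

If $H$ has no arcs, then no graph $M(D)$ has an edge. Every $G$ is then admissible, which gives Frydenberg's theorem.

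If $H=G$, the pair is admissible exactly when every closure graph is chordal. To see this, suppose first that $\Gamma$ has a chordless cycle of length at least four. Choose an edge $\alpha\beta$ of the cycle that contains all its nodes in $K$. The rest of the cycle is a hard set that violates Lemma 4(c) with $\{\alpha\}$ and $\{\beta\}$.

Suppose instead that $\Gamma$ is chordal. Any three connected sets that touch pairwise are then met by one clique, by the Helly property for subtrees of a junction tree. A path violating (5) could be shortened, as in Lemma 1, to a path $Y$ in $\Gamma$ that avoids $N[A]\cap N[B]$. No clique could meet $A$, $B$ and $Y$, a contradiction. This recovers the class of graphs in Studený (1998, Theorem 4.2 and Proposition 4.1).

### 6.3 Undirected networks

**Corollary 2** *For an undirected graph $G$, the pair $(G,H)$ is admissible if and only if any three sets that are connected in $H$ and pairwise touch in $G$ are met by one clique of $G$.*

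**Proof** Here there are no parents and no moral edges. So a path violating (5) is itself a hard set, and no clique meets it together with $A$ and $B$. Conversely, suppose the pair is admissible. Lemma 4(c) lets us shrink any one of three pairwise touching hard sets to a single node that still touches the other two. Doing this three times gives a complete set. □

The following cases lie between the positive and the chordal theorems.

- **Cycles.** A cycle of length at least four is admissible exactly when at least four of its arcs are not hard. With fewer, it can be cut into three disjoint hard sets, and it has no triangle. With four or more, pairwise touching hard sets lie in two consecutive components of $H$, and these induce a path.

- **Zeros confined to a set of nodes.** Let $H$ consist of all arcs inside a set $D$. The pair is admissible exactly when every chordless cycle of length at least four has two nonadjacent nodes outside $D$. If a cycle does not, choose an edge containing its nodes outside $D$ and argue as in Section 6.2. Conversely, three sets violating Corollary 2 induce a non-chordal graph whose nodes outside $D$ are pairwise adjacent.

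- **Constraints linking all the variables.** Let $H$ be a spanning tree in which every neighborhood $N[v]$ is connected. Such a tree exists in every connected dually chordal graph (Brandstädt, Dragan, Chepoi, & Voloshin, 1998), and these graphs need not be chordal. For touching hard sets, $N[A]$ and $N[B]$ are intersecting subtrees of $H$, so (5) holds. Arbitrary constraints may therefore be placed on all arcs of the tree.

## 7 Conclusion

A modeler usually knows which relations in a network are deterministic or constrained before any parameters are fitted. Theorem 2 turns this knowledge into a test on the graph alone. If the test succeeds, the product formula represents every Markov distribution with zeros in those places. If it fails, some such distribution cannot even be approximated by the formula. A guarantee of factorization must then use further information, such as the conditions on the shape of the support reviewed in the introduction.
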